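# Change Point Detection with 2d+1 Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to find a change in the dynamics of a time series is to compress its past into a few continuous features and look for a change in their marginal distribution. Guarantees for such methods assume that the change survives the compression. We study when this can be ensured for all changes at once. For observations in $[0,1]^d$, we prove that one additive filter with exponentially fading memory and $2d+1$ outputs has a marginal distribution that determines the complete law of every stationary input. The time average of any continuous statistic is then asymptotically the time average of a continuous function of these outputs. This is a Kolmogorov superposition theorem for time series, and it fails for every continuous filter with $2d$ outputs. More precisely, the largest fraction of total variation distance that $N$ features can retain, uniformly over stationary laws, is exactly $\max\{0,1-2d/N\}$. A CUSUM statistic of the features consistently locates every change between ergodic regimes. In contrast, every finite reservoir with the echo state property, with or without conceptors, has changes that leave its state distribution unaltered.

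## 1 Introduction

Many changes in a time series alter only the dependence between observations, and the lags involved are rarely known. Gade and Rodu (2023) approach this problem by passing the data through echo state networks, comparing the states with conceptors trained on a baseline window, and scanning the resulting score $S_t$ for a change in distribution. Their consistency theorem assumes that the distribution of $S_t$ changes. Whether a change in the data must have this effect is left open, although a method is only model agnostic to the extent that it does.

The same question applies to every method of this form. Let $P$ and $Q$ be the stationary laws of a $d$-dimensional series before and after a possible change. Let $\Phi$ map the past continuously into $\mathbb R^N$, and let $\Phi_*P$ be the law of the features at a single time. The method replaces the first of the hypotheses

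$$H_0: P=Q,\qquad\qquad H_0':\Phi_*P=\Phi_*Q \tag{1}$$

by the second. No continuous map into $\mathbb R^N$ is injective on windows longer than $N/d$, so one might expect every fixed $\Phi$ to miss some changes.

This paper shows otherwise. A single $\Phi$ with $N=2d+1$ makes the two hypotheses equivalent for all stationary laws, and the best possible worst-case sensitivity is found exactly for every $d$ and $N$. Three features suffice for a scalar series, whatever its memory. No scalar score suffices, and neither does a finite reservoir of any size.

### 1.1 Features for Change Point Detection

Energy and kernel methods compare the distributions of single observations (Matteson and James, 2014; Arlot et al., 2019). McGonigle and Cho (2025) extend this to pairs of observations at selected lags. Song (2026) reviews which changes different representations retain.

Ryabko and Ryabko (2010) locate a change between arbitrary ergodic regimes by comparing frequencies of blocks of every length, so their representation has unbounded dimension. Universality theorems for echo state networks allow the reservoir to grow with the target and the accuracy (Grigoryeva and Ortega, 2018). Wieck-Sosa and Shalizi (2026) identify a $p$-parameter analytic model from the means of $2p+1$ random features. The result here has a fixed dimension and requires no model.

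### 1.2 Superpositions and Embeddings

Kolmogorov (1957) represented every continuous function of $n$ variables as a sum of functions of $2n+1$ fixed additive features. Sternfeld (1985) showed that $2n+1$ is optimal for $n\ge2$. These results do not give the theorems below. A history has infinitely many variables, and Sternfeld's bound concerns scalar features used separately, whereas a joint distribution is used here.

Dynamical embedding theorems, from Takens (1981) to Shi (2026), recover a system from a trajectory of features. The closest of them is due to Meyerovitch (2026), who defines a dimension by averaging the order of a cover against invariant measures. He shows that, with more than twice this many features, the trajectory map can be made a measure-theoretic isomorphism for every invariant measure. In Equation (1) only one time point of the trajectory is available.

The existence proof below combines Meyerovitch's averaging idea with Kolmogorov's staggered gaps and the category argument of Kahane (1975). The lower bounds use deleted products, in the tradition of Wu (1965), and the index method of Fadell and Husseini (1988).

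## 2 Methodology

Observations lie in $[0,1]^d$. Unbounded data can first be mapped injectively into the cube, so the positive results need no moment conditions.

A history is a point $x=(x_0,x_1,\dots)$ of $\mathcal X=([0,1]^d)^{\mathbb N_0}$, where $x_j$ is the observation $j$ steps ago and $x_{j,i}$ is its $i$th coordinate. Stationary laws are the probability measures on $\mathcal X$ invariant under $\sigma x=(x_1,x_2,\dots)$. A periodic signal is identified with the uniform law on its orbit, which is ergodic. The total variation norm is $\|\mu\|=|\mu|(\mathcal X)$, and $W$ denotes the 1-Wasserstein distance on $\mathbb R^N$.

### 2.1 Featurization

A *featurizer of size $N$* is a map $\Phi:\mathcal X\to\mathbb R^N$ that is continuous in the product topology. This continuity is the fading memory property of Boyd and Chua (1985). Its *sensitivity* is

$$\gamma(\Phi)=\inf_{P\ne Q\ \text{stationary}}\frac{\|\Phi_*P-\Phi_*Q\|}{\|P-Q\|}.$$

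**Definition 1.** A featurizer is

1. *separating* if distinct ergodic laws have distinct feature laws;
2. *uniformly separating* if, for each $f\in C(\mathcal X)$ and $\varepsilon>0$, the distance $W(\Phi_*P,\Phi_*Q)$ is bounded away from zero over ergodic pairs with $|\mathbb E_Pf-\mathbb E_Qf|\ge\varepsilon$;
3. *universal* if, for each $f\in C(\mathcal X)$, there is a continuous $g:\mathbb R^N\to\mathbb R$ with $\mathbb E_Pf=\mathbb E_P\,g(\Phi)$ for every ergodic $P$.

The first property says that no change is lost. The second says that large changes do not become arbitrarily faint. The third says that the mean of any continuous statistic can be read from the features.

Lemma 1 in the supplement shows that (2) is equivalent to injectivity of $\Phi_*$ on all stationary laws, and that (3) is equivalent to $\gamma(\Phi)>0$. Thus (3) implies (2), and (2) implies (1). By continuity, (2) and (3) are unchanged if the ergodic laws are replaced by any weakly dense class of stationary laws.

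The featurizers constructed here are additive:

$$\Phi_\psi(x)=\sum_{j=0}^\infty\sum_{i=1}^d\psi_{j,i}(x_{j,i}),\qquad \psi_{j,i}\in C([0,1];\mathbb R^N). \tag{2}$$

For $r\in(0,1)$, let $\mathcal A_r$ be the Banach space of arrays $\psi$ with finite norm $\sum_{j,i}r^{-j}\|\psi_{j,i}\|_\infty$. The memory of these filters fades at the prescribed rate $r^j$.

### 2.2 Change Point Proposal

Given data $\mathbf y_1,\dots,\mathbf y_T$, set $\mathbf h_t=\Phi(\mathbf y_t,\dots,\mathbf y_1,0,0,\dots)$. Let $\hat{\mathcal F}_{a:b}$ be the empirical law of $\mathbf h_a,\dots,\mathbf h_b$. With the weight $q(\delta)=\max\{\sqrt{\delta(1-\delta)},\kappa\}$, $\kappa>0$, used by Gade and Rodu (2023), define

$$K_t=\frac{t(T-t)}{T^2\,q(t/T)}\,W\big(\hat{\mathcal F}_{1:t},\hat{\mathcal F}_{(t+1):T}\big),\qquad K=\max_{1\le t<T}K_t. \tag{3}$$

The estimate $\hat\tau$ is any maximizer.

## 3 Theory

Proofs of all results are given in the supplement.

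### 3.1 A Featurizer for All Changes

**Theorem 1.** *Let $N\ge2d+1$ and $r\in(0,1)$. For every $\psi$ in a dense $G_\delta$ subset of $\mathcal A_r$, and all stationary laws $P$ and $Q$,*

$$\|(\Phi_\psi)_*P-(\Phi_\psi)_*Q\|\ \ge\ \Big(1-\frac{2d}N\Big)\|P-Q\|.$$

The filter is chosen before $P$ and $Q$. Distinct ergodic laws are mutually singular, so with $N=2d+1$ their feature laws differ by at least $1/(2d+1)$ on some Borel set.

The proof arranges that a coordinate of an observation, once rounded, is ambiguous at no more than one lag. By stationarity, a history then has at most $d$ ambiguous coordinates on average, however long the window. Two well-separated histories can share a feature value only if together they have $N$ such coordinates.

The dual statement involves no probability.

**Corollary 1.** *There are continuous functions $\psi_{j,i}:[0,1]\to\mathbb R^{2d+1}$, with $\|\psi_{j,i}\|_\infty=O(r^j)$, that have the following property. For every $f\in C(\mathcal X)$ there is a continuous $g:\mathbb R^{2d+1}\to\mathbb R$ such that*

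$$\frac1T\sum_{t=1}^Tf(\mathbf y_t,\mathbf y_{t-1},\dots)-\frac1T\sum_{t=1}^Tg\Big(\sum_{j\ge0}\sum_{i=1}^d\psi_{j,i}(y_{t-j,i})\Big)\longrightarrow0,$$

*uniformly over all sequences $(\mathbf y_t)_{t\in\mathbb Z}$ in $[0,1]^d$.*

The time average takes the place of the outer sum in Kolmogorov's formula.

### 3.2 Optimality

The converse holds for all featurizers, additive or not.

**Theorem 2.** *Let $\Phi$ be any featurizer of size $N$.*

*(a) $\gamma(\Phi)\le\max\{0,\,1-2d/N\}$.*

*(b) If $N\le2d-1$, two stationary laws with disjoint finite supports have the same feature law.*

*(c) If $N<3d/2$, two distinct periodic signals have the same feature law.*

Theorems 1 and 2 give the main result,

$$\max_{\Phi\text{ of size }N}\gamma(\Phi)=\max\Big\{0,\ 1-\frac{2d}N\Big\}, \tag{4}$$

and the following sizes.

| Property | Smallest size $N$ |
|---|---|
| Universal | exactly $2d+1$ |
| Uniformly separating | $2d$ or $2d+1$ |
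| Separating | between $\lceil3d/2\rceil$ and $2d+1$ |

In particular, no continuous scalar score is separating, even when $d=1$.

### 3.3 Consistent Change Point Estimation

**Theorem 3.** *Let $\Phi$ be separating, for instance a filter from Theorem 1. Let $\mathbf y^{(1)}$ and $\mathbf y^{(2)}$ be stationary ergodic processes with laws $P$ and $Q$, which may depend on each other. Suppose that $\mathbf y_t=\mathbf y_t^{(1)}$ for $t\le\tau=\lfloor\delta_0T\rfloor$ and $\mathbf y_t=\mathbf y_t^{(2)}$ afterwards, where $0<\delta_0<1$. If $P\ne Q$, then almost surely $\hat\tau/T\to\delta_0$ and $K$ converges to a positive constant. If $P=Q$, then $K\to0$ almost surely.*

With a filter from Theorem 1, every remaining assumption concerns the data. No mixing rate or bound on the relevant lags is required.

## 4 Application to Conceptors

A *reservoir* is a recursion $\mathbf h_t=F(\mathbf h_{t-1},\mathbf y_t)$, with $F$ continuous and states in a compact subset of $\mathbb R^N$. It has the *echo state property* if, for every two-sided input sequence, its only solution is $\mathbf h_t=\Phi(\mathbf y_t,\mathbf y_{t-1},\dots)$ for a fixed continuous $\Phi$.

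**Theorem 4.** *Let $\Phi$ come from a reservoir of any finite size with the echo state property.*

*(a) There are a periodic signal and an atomless ergodic law with the same feature law. Hence $\Phi$ is not separating.*

*(b) Suppose that $F$ is continuously differentiable and that $P$ is i.i.d. with a positive density. Then some ergodic $Q\ne P$ has $\Phi_*Q=\Phi_*P$. This part also holds for inputs in $\mathbb R^d$.*

After training, each network of Gade and Rodu (2023) follows

$$\mathbf h_t=\tanh(\mathbf{W^h}\mathbf C\mathbf h_{t-1}+\mathbf{W^i}\mathbf y_t+\mathbf b),\qquad \mathbf 0\preceq\mathbf C\preceq\mathbf I.$$

The ensemble is one smooth reservoir, and $S_t$ is a function of its state. Suppose it has the echo state property, as it does when each $\mathbf{W^h}$ has operator norm below one. Theorem 4(b) then gives an ergodic process, different from Gaussian white noise, under which $S_t$ has the same stationary distribution as under white noise.

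This holds for every reservoir size, ensemble size, aperture and training window. The missed alternative depends on the realized network. The theorem does not say that a change fixed in advance is missed with positive probability.

## 5 Discussion

Arbitrary changes in temporal dependence can be reduced to changes in one finite-dimensional marginal distribution. The dimension required depends only on the number of observed series, and Equation (4) gives the exact cost of the reduction. An additive filter achieves it, while a finite reservoir cannot.

Two thresholds remain unresolved: whether a uniformly separating featurizer of size $2d$ exists, and the smallest size of a separating featurizer. The filters come from a category argument, and neither smoothness nor a sample size guarantee is claimed for them. Theorem 3 does not provide a calibrated test, since consistent homogeneity testing is impossible under ergodicity alone (Ryabko, 2010).

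## References

Arlot, S., Celisse, A. and Harchaoui, Z. (2019). A kernel multiple change-point algorithm via model selection. *J. Mach. Learn. Res.* 20.

Boyd, S. and Chua, L. (1985). Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32.

Bredon, G. (1997). *Sheaf Theory*, 2nd ed. Springer.

Fadell, E. and Husseini, S. (1988). An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems* 8.

Gade, N. and Rodu, J. (2023). Change point detection with conceptors. arXiv:2308.06213.

Grigoryeva, L. and Ortega, J.-P. (2018). Echo state networks are universal. *Neural Networks* 108.

Hausmann, J.-C. (2014). *Mod Two Homology and Cohomology*. Springer.

Kahane, J.-P. (1975). Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory* 13.

Kolmogorov, A. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114.

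Matteson, D. and James, N. (2014). A nonparametric approach for multiple change point analysis of multivariate data. *J. Amer. Statist. Assoc.* 109.

McGonigle, E. and Cho, H. (2025). Nonparametric data segmentation in multivariate time series via joint characteristic functions. *Biometrika* 112.

Meyerovitch, T. (2026). A new notion of dimension for dynamical systems and shift embeddability. arXiv:2601.13161.

Parthasarathy, K. R. (1961). On the category of ergodic measures. *Illinois J. Math.* 5.

Rudin, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill.

Ryabko, D. (2010). Discrimination between B-processes is impossible. *J. Theoret. Probab.* 23.

Ryabko, D. and Ryabko, B. (2010). Nonparametric statistical inference for ergodic processes. *IEEE Trans. Inform. Theory* 56.

Shi, R. (2026). A sharp embedding theorem for topological dynamical systems. arXiv:2609.05664.

Song, H. (2026). Nonparametric change-point analysis: representations, calibration, and localization. arXiv:2611.32158.

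Steenrod, N. and Epstein, D. (1962). *Cohomology Operations*. Princeton University Press.

Sternfeld, Y. (1985). Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel J. Math.* 50.

Takens, F. (1981). Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898.

Wieck-Sosa, M. and Shalizi, C. (2026). Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035.

Wu, W.-T. (1965). *A Theory of Imbedding, Immersion, and Isotopy of Polytopes in a Euclidean Space*. Science Press.

---

# SUPPLEMENTARY MATERIAL

## Proofs

We use four published results, Facts A–D, which are restated without proof at the end. We first relate Definition 1 to the map $\Phi_*$.

Let $\mathcal M$ be the space of finite signed $\sigma$-invariant measures. The Jordan parts of $\mu\in\mathcal M$ are invariant. Indeed, $\mu=\sigma_*\mu_+-\sigma_*\mu_-$ gives $\sigma_*\mu_\pm\ge\mu_\pm$, and the masses agree. Consequently, the infimum defining $\gamma$ may be restricted to mutually singular pairs.

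**Lemma 1.** *A featurizer $\Phi$ is uniformly separating if and only if $\Phi_*$ is injective on stationary laws. It is universal if and only if $\gamma(\Phi)>0$. In that case, for $f$ and $g$ as in Definition 1(3), the averages $T^{-1}\sum_{t<T}(f-g\circ\Phi)\circ\sigma^t$ converge uniformly to zero.*

*Proof.* If uniform separation fails, weak limits of the offending pairs are distinct stationary laws with the same feature law. Conversely, two such laws can be approximated by ergodic laws (Fact A), which violates uniform separation.

Let $\mathcal B$ be the closure of $\{u-u\circ\sigma:u\in C(\mathcal X)\}$. The dual of $C(\mathcal X)/\mathcal B$ is $\mathcal M$. By the Hahn–Banach theorem and Fact A, a continuous function lies in $\mathcal B$ exactly when it has mean zero under every ergodic law. Universality therefore means that

$$C(\Phi(\mathcal X))\to C(\mathcal X)/\mathcal B,\qquad g\mapsto g\circ\Phi,$$

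is onto, since $g$ extends to $\mathbb R^N$ by Tietze's theorem. By Fact B, this is equivalent to $\Phi_*$ being bounded below on $\mathcal M$, which implies $\gamma>0$.

Now suppose $\gamma>0$. The map $\Phi_*$ preserves the norm of a measure of one sign. Any other $\mu\in\mathcal M$ is, up to sign, $aP-bQ$ with $a\ge b>0$ and $P\perp Q$. Then

$$\|\Phi_*\mu\|\ge a-b\qquad\text{and}\qquad\|\Phi_*\mu\|\ge2\gamma a-(a-b).$$

Averaging gives $\|\Phi_*\mu\|\ge\gamma a\ge\gamma\|\mu\|/2$. Finally, the averages of any element of $\mathcal B$ converge uniformly to zero, by telescoping and approximation. ∎

The proof of Theorem 1 has two steps. We first construct filters that work at one resolution, and then apply Baire's theorem. Define the closed sets

$$R_k=\Big\{(x,x'):\max_{j<k,\ i\le d}|x_{j,i}-x'_{j,i}|\ge1/k\Big\}.$$

They increase to the complement of the diagonal of $\mathcal X^2$.

**Lemma 2.** *Fix $k\ge1$. For each $\psi$ in a dense subset of $\mathcal A_r$, there is a Borel function $c:\mathcal X\to\mathbb N_0$ such that*

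*(i) $\mathbb E_Pc\le d$ for every stationary $P$;*

*(ii) $c(x)+c(x')\ge N$ whenever $(x,x')\in R_k$ and $\Phi_\psi(x)=\Phi_\psi(x')$.*

*Proof.* It suffices to approximate an array $\psi^0$ that vanishes for $j\ge n$, where $n\ge k$. Take an integer $M>2k$. For $0\le j<n$, let

$$G_j=\bigcup_{a=0}^{M-1}\Big(\frac{a+j/n}M,\ \frac{a+(j+1)/n}M\Big).$$

These sets are pairwise disjoint. Each component of $[0,1]\setminus G_j$ contains exactly one point $a/M$, $0\le a\le M$.

Choose vectors $v_{j,i,a}\in\mathbb R^N$ near $\psi^0_{j,i}(a/M)$ whose coordinates are jointly algebraically independent over $\mathbb Q$. Let $\psi_{j,i}$ equal $v_{j,i,a}$ on the component containing $a/M$, and interpolate linearly across $G_j$. Set $\psi_{j,i}=0$ for $j\ge n$. By uniform continuity, $\psi$ can be made arbitrarily close to $\psi^0$.

Define

$$c(x)=\sum_{j<n}\sum_{i\le d}\mathbf 1\{x_{j,i}\in G_j\}.$$

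Stationarity and disjointness give $\mathbb E_Pc=\sum_i\sum_jP(x_{0,i}\in G_j)\le d$, which is (i).

For $s\in[0,1]$, let $C_j(s)$ be the set of indices used in the interpolation at $s$. It is $\{a,a+1\}$ in the $a$th interval of $G_j$, and a singleton outside $G_j$. Every $a\in C_j(s)$ satisfies $|s-a/M|\le1/M$.

Let $e_{j,i,a}$ be formal basis vectors, and let $V$ be the linear map $e_{j,i,a}\mapsto v_{j,i,a}$. Then $\Phi_\psi(x)-\Phi_\psi(x')=V(\beta+\eta)$, where

$$\beta=\sum_{j,i}\big(e_{j,i,\min C_j(x_{j,i})}-e_{j,i,\min C_j(x'_{j,i})}\big).$$

Here $\eta$ lies in the span $L$ of the vectors $e_{j,i,a+1}-e_{j,i,a}$ for which $\{a,a+1\}$ equals $C_j(x_{j,i})$ or $C_j(x'_{j,i})$. Thus $\dim L\le c(x)+c(x')$.

If $(x,x')\in R_k$, then $C_j(x_{j,i})$ and $C_j(x'_{j,i})$ are disjoint for some $(j,i)$, because $2/M<1/k$. For this $(j,i)$, consider the functional that sums the coefficients of $e_{j,i,a}$ over $a\in C_j(x_{j,i})$. It vanishes on $L$ and equals one at $\beta$, so $\beta\notin L$.

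Suppose $c(x)+c(x')<N$. Then $\beta$ and an integer basis of $L$ form at most $N$ linearly independent integer vectors. Their images under $V$ are linearly independent, because a maximal minor is a nonzero integer polynomial in the coordinates of the $v_{j,i,a}$. Hence $V(\beta+\eta)\ne0$, which proves (ii). ∎

*Proof of Theorem 1 and Corollary 1.* Let $B_k$ be the set of $\psi\in\mathcal A_r$ for which there are stationary $P,Q$ and a positive measure $\pi$ on $R_k$ such that:

- the two marginals of $\pi$ are at most $P$ and $Q$;
- $\int|\Phi_\psi(x)-\Phi_\psi(x')|\,d\pi=0$;
- $\pi$ has mass at least $2d/N+1/k$.

Convergence in $\mathcal A_r$ implies uniform convergence of $\Phi_\psi$. All three conditions therefore pass to weak limits of $(P,Q,\pi)$, and $B_k$ is closed.

For $\psi$ as in Lemma 2, the first two conditions imply

$$N\,\pi(R_k)\le\int\big(c(x)+c(x')\big)\,d\pi\le\mathbb E_Pc+\mathbb E_Qc\le2d.$$

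So $B_k$ is nowhere dense, and the complement of $\bigcup_kB_k$ is a dense $G_\delta$.

Take $\psi$ in this complement, write $\Phi=\Phi_\psi$, and let $P\perp Q$ be stationary. Let $\lambda=\Phi_*P\wedge\Phi_*Q$ be the common part of the feature laws. With $P_h$ and $Q_h$ the conditional laws given $\Phi=h$, put

$$\pi=\int P_h\otimes Q_h\,\lambda(dh).$$

Its marginals are at most $P$ and $Q$, and it is concentrated on $\{\Phi(x)=\Phi(x')\}$. It gives no mass to the diagonal, because $P\perp Q$.

Since $\psi\notin B_k$, we have $\pi(R_k)<2d/N+1/k$. Letting $k\to\infty$ gives $\|\lambda\|\le2d/N$. Hence

$$\|\Phi_*P-\Phi_*Q\|=2-2\|\lambda\|\ge(1-2d/N)\|P-Q\|.$$

The Jordan decomposition extends this to all stationary pairs. Corollary 1 follows from Lemma 1. ∎

For Theorem 2(a) and (b), we cancel the features of periodic signals one phase at a time. Lemma 3 measures the dimension lost in one cancellation, and Lemma 4 iterates it. Cohomology is Čech cohomology with $\mathbb F_2$ coefficients. For a locally compact separable metrizable space $Z$, define $\dim Z$ as the supremum of the degrees $a$ such that $H_c^a(U)\ne0$ for some open $U\subset Z$.

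**Lemma 3.** *Let $Z$ be a compact subset of a Euclidean space with $\dim Z=a>b\ge1$, and let $F:Z\to\mathbb R^b$ be continuous. Then*

$$D=\{(z,z')\in Z^2:z\ne z',\ F(z)=F(z')\}$$

*has dimension at least $2a-b$.*

*Proof.* Choose an open $U\subset Z$ with $H^a_c(U)\ne0$. Let $X=U\cup\{\infty\}$ be its one-point compactification, and take $0\ne u\in H^a(X)$.

Let $G=\mathbb Z/2$ exchange the factors of $X^2$, let $\Delta$ be the diagonal, and put $E=(X^2\setminus\Delta)/G$. Write $H^*(BG)=\mathbb F_2[w]$. The action is free off $\Delta$, so the pair $(X^2,\Delta)$ gives an exact sequence of $\mathbb F_2[w]$-modules

$$H_G^*(X^2)\longrightarrow H^*(X)[w]\xrightarrow{\ \partial\ }H_c^{*+1}(E).$$

On the last term, $w$ acts as the class of the double cover of $E$.

By Fact D, an element of degree $2a-1$ in the image of the first map has the form

$$\sum_{j\le a-1}\ \sum_{i=0}^jw^{2a-1-j-i}\,\mathrm{Sq}^iv_j,\qquad v_j\in H^j(X).$$

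If it is nonzero, let $j$ be least with $v_j\ne0$. Its component in $H^j(X)\,w^{2a-1-j}$ is then nonzero, and $j<a$. Thus $uw^{a-1}$ is not in the image. It follows that

$$\xi=\partial(uw^{a-1-b})\in H_c^{2a-b}(E)\qquad\text{satisfies}\qquad w^b\xi\ne0.$$

Let $A\subset E$ be the closed set of pairs that contain $\infty$ or satisfy $F(z)=F(z')$. Over $E\setminus A$, normalizing $F(z)-F(z')$ gives an odd map to $S^{b-1}$, so $w^b=0$ there. If $\xi$ restricted to zero on $A$, it would come from $H_c^*(E\setminus A)$, and $w^b\xi$ would vanish. Therefore $\dim A\ge2a-b$.

The pairs containing $\infty$ form a copy of $U$, of dimension at most $a<2a-b$. The rest of $A$ is doubly covered by an open subset of $D$. Fact C(i) and (ii) now give $\dim D\ge2a-b$. ∎

**Lemma 4.** *Let $Y$ be an $n$-dimensional cube and $f_1,\dots,f_m:Y\to\mathbb R^N$ continuous, where $m\ge1$ and $(m+1)N<2n$. There are disjoint nonempty finite sets $A,B\subset Y$ such that*

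$$\sum_{z\in A}\delta_{f_i(z)}=\sum_{z\in B}\delta_{f_i(z)},\qquad i=1,\dots,m.$$

*Proof.* A *$j$-family of size $s\ge1$* is a nonempty compact set $Z\subset Y^s$, together with signs $\epsilon_1,\dots,\epsilon_s\in\{\pm1\}$, such that:

- every $z\in Z$ has distinct entries;
- for each $i\le j$, the measure $(f_i)_*\nu_z$ does not depend on $z\in Z$, where $\nu_z=\sum_l\epsilon_l\delta_{z_l}$.

Let $c_j$ be the supremum of $(\dim Z)/s$ over all $j$-families. Then $c_j\le c_0=n$. We claim that

$$c_j>N\quad\Longrightarrow\quad c_{j+1}\ge c_j-N/2. \tag{5}$$

Choose $\eta>0$ with $c_j-2\eta>N$, and a $j$-family with $a=\dim Z\ge(c_j-\eta)s$. By Fact C(ii), we may replace $Z$ by a small compact piece of the same dimension. We can thus assume that $z_l\ne z'_{l'}$ for all $z,z'\in Z$ and $l\ne l'$.

Apply Lemma 3 to $F(z)=(f_{j+1}(z_l))_{l\le s}\in\mathbb R^{Ns}$, noting that $a>Ns$. The resulting set $D$ has dimension at least $2a-Ns$. Partition $D$ according to the nonempty set $I=\{l:z_l\ne z'_l\}$. Each part is $\sigma$-compact, so one part contains a compact set $D'$ of dimension at least $2a-Ns$. Fix its $I$.

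Let $Z'$ be the image of $D'$ under the projection $(z,z')\mapsto(z_I,z'_I)$, with signs $(\epsilon_I,-\epsilon_I)$. Its points have distinct entries, and the associated measure is $\nu_z-\nu_{z'}$. This measure is nonzero, and its images under $f_1,\dots,f_{j+1}$ all vanish. In particular, $Z'$ is a $(j+1)$-family of size $2|I|$.

A fibre of the projection is parametrized by the common entries $z_{I^c}=z'_{I^c}$. Since $z_I$ is fixed on the fibre, these entries form a $j$-family of size $s-|I|$. If $|I|=s$, the fibre is a point. In either case its dimension is at most $c_j(s-|I|)$. By Fact C(iii),

$$\begin{aligned}\dim Z'&\ge2a-Ns-c_j(s-|I|)\\&\ge(c_j-2\eta-N)s+c_j|I|\\&\ge(2c_j-2\eta-N)|I|.\end{aligned}$$

Dividing by $2|I|$ and letting $\eta\to0$ proves (5).

By induction, $c_j\ge n-jN/2>N$ for $j\le m-1$. The construction therefore applies with $j=m-1$. Take $A$ and $B$ to be the positive and negative atoms of any of the resulting measures $\nu_z-\nu_{z'}$. ∎

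*Proof of Theorem 2(a) and (b).* Identify the histories with $\sigma^px=x$ with $[0,1]^{pd}$. Choose a small $pd$-dimensional cube $Y$ around an interior point of least period $p$, so that $Y,\sigma Y,\dots,\sigma^{p-1}Y$ are disjoint. Put

$$m=\min\{p,\ \lceil2pd/N\rceil-2\}.$$

Then $(m+1)N<2pd$, and $m\ge1$ for large $p$. Apply Lemma 4 to $f_i=\Phi\circ\sigma^{i-1}$, $i\le m$. The resulting sets $A$ and $B$ have equal size.

Let $P$ and $Q$ be uniform on the orbits of $A$ and of $B$. They are stationary and have disjoint supports. Their feature laws cancel at $m$ of the $p$ phases, so

$$\|\Phi_*P-\Phi_*Q\|\le(1-m/p)\|P-Q\|.$$

Letting $p\to\infty$ proves (a). If $N\le2d-1$ and $p=N+1$, then $2pd/N>p+1$ and $m=p$, which proves (b). ∎

These laws may be mixtures of many orbits. Part (c) requires a single orbit on each side, and uses a different argument.

*Proof of Theorem 2(c).* Appending zero features if necessary, assume $d\le N<3d/2$. Put

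$$p=N+1,\qquad n=pd,\qquad p_2=\lceil n/N\rceil-1,\qquad p_1=p-p_2.$$

Then $n-N\le Np_2<n\le Np$. Since $p(3d-2N)>N$,

$$Np_1+(Np-n)\le2(Np-n)+N<n. \tag{6}$$

Fix a history $\bar x$ of least period $p$ with values in $(0,1)^d$. Consider triples $(u,v_1,v_2)$ of $\mathbb R^d$-valued sequences with $\sigma^pu=u$ and $\sigma^pv_i=-v_i$. Each component ranges over a space of dimension $n$. On a small sphere $S$ about zero in this $3n$-dimensional space, define the $2p$-periodic histories

$$x=\bar x+u+v_1+v_2,\qquad x'=\bar x-u-v_1+v_2.$$

If $S$ is small enough, $x$ and $x'$ lie on the same orbit only when $x'=\sigma^px$ or $x'=x$. These cases are the disjoint subspheres $S_1=\{u=v_2=0\}$ and $S_2=\{u=v_1=0\}$.

Let $G=(\mathbb Z/2)^2$ act through the generators

$$(x,x')\mapsto(x',x),\qquad(x,x')\mapsto(\sigma^px',\sigma^px).$$

Write $H^*(BG)=\mathbb F_2[w_1,w_2]$, where $w_i$ is the character that is odd only under the $i$th generator. The components $u,v_1,v_2$ have characters $w_1+w_2,\ w_1,\ w_2$.

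Write $\Phi_t=\Phi\circ\sigma^t$ and define

$$(\alpha_t,\beta_t)=\begin{cases}\big(\Phi_t(x)-\Phi_t(x'),\ \ \Phi_{t+p}(x)-\Phi_{t+p}(x')\big),&0\le t<p_1,\\[2pt]\big(\Phi_t(x)-\Phi_{t+p}(x'),\ \ \Phi_{t+p}(x)-\Phi_t(x')\big),&p_1\le t<p.\end{cases}$$

If all these vectors vanish, the two orbits have the same feature law. The sum $\alpha_t+\beta_t$ has character $w_1+w_2$. The difference $\alpha_t-\beta_t$ has character $w_1$ in the first case and $w_2$ in the second.

Suppose there is no common zero in $M=S\setminus(S_1\cup S_2)$. Then the Euler class

$$e=w_1^{Np_1}w_2^{Np_2}(w_1+w_2)^{Np}$$

vanishes in $H_G^*(M)$. We compute which polynomials vanish there. The Gysin sequence gives

$$H_G^*(S)=\mathbb F_2[w_1,w_2]/\big(w_1^nw_2^n(w_1+w_2)^n\big),\qquad H_G^*(S_i)=\mathbb F_2[w_1,w_2]/(w_i^n).$$

By the sequence of the pair $(S,M)$ and the Thom isomorphism, the kernel of $H_G^*(S)\to H_G^*(M)$ is therefore generated by the classes of $S_1$ and $S_2$. These are the transverse zero sets of $(u,v_2)$ and $(u,v_1)$, so their classes are $w_2^n(w_1+w_2)^n$ and $w_1^n(w_1+w_2)^n$.

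Thus $e$ lies in the polynomial ideal generated by these two classes. Cancelling the common factor gives

$$w_1^{Np_1}w_2^{Np_2}(w_1+w_2)^{Np-n}\in(w_1^n,\ w_2^n).$$

The left side contains the monomial $w_1^{Np_1+Np-n}w_2^{Np_2}$. Both exponents are below $n$, by (6) and the choice of $p_2$. This is a contradiction. ∎

*Proof of Theorem 3.* Let $\lambda_1=\Phi_*P$ and $\lambda_2=\Phi_*Q$. For a signed measure $\mu$ on the compact set $\Phi(\mathcal X)$, let $\|\mu\|_L$ be the supremum of $\int g\,d\mu$ over 1-Lipschitz $g$ vanishing at a fixed point. Then $W(\mu,\nu)=\|\mu-\nu\|_L$ for probability measures.

By uniform continuity, $\mathbf h_t$ differs from the stationary feature of the current regime by an amount that tends to zero with the time since that regime began. Apply the ergodic theorem to each regime and take differences of partial sums. Almost surely,

$$\max_{t\le T}\Big\|\sum_{s\le t}\delta_{\mathbf h_s}-\min(t,\tau)\lambda_1-(t-\tau)_+\lambda_2\Big\|_L=o(T).$$

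Also,

$$K_t=\frac{1}{Tq(t/T)}\Big\|\sum_{s\le t}\delta_{\mathbf h_s}-\frac tT\sum_{s\le T}\delta_{\mathbf h_s}\Big\|_L.$$

Since $q\ge\kappa$, we obtain $\max_t|K_t-J(t/T)|\to0$, where

$$J(\delta)=W(\lambda_1,\lambda_2)\,\frac{\min(\delta,\delta_0)\,\big(1-\max(\delta,\delta_0)\big)}{q(\delta)}.$$

If $P=Q$, then $J=0$. Otherwise $W(\lambda_1,\lambda_2)>0$. The function $\delta/q(\delta)$ is strictly increasing and $(1-\delta)/q(\delta)$ is strictly decreasing. The continuous function $J$ therefore has its unique maximum at $\delta_0$, and both claims follow. ∎

*Proof of Theorem 4.* (a) Choose $m$ with $md>N$. Map a word $w\in([0,1]^d)^m$ to the state reached at the end of $w$ when $w$ has been repeated forever. This map is continuous and lowers dimension, so two words $w\ne w'$ give the same state $h$.

Reading either word from $h$ returns the reservoir to $h$. By uniqueness of solutions, every two-sided concatenation of the two words has state $h$ at each junction. Its feature law therefore depends only on the frequencies of the words. Alternating the words and choosing them by fair coin tosses, each with a uniform phase, gives the required laws.

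(b) Let $(\mathbf h_t,\mathbf y_t)$ be the stationary solution under $P$, and put $\lambda=\Phi_*P$. Choose $m$ with $(m-1)d>N$, and let $\zeta=(\mathbf h_1,\mathbf y_2,\dots,\mathbf y_m)$. The state $\mathbf h_m$ is a function of $\zeta$.

We claim that $\zeta$ is not almost surely a function of $\mathbf h_m$. Otherwise, for some value of $\mathbf h_1$, the $C^1$ map $(\mathbf y_2,\dots,\mathbf y_m)\mapsto\mathbf h_m$ would be injective on a set of full Lebesgue measure. Near a point of maximal rank, this map is a projection with fibres of positive dimension in suitable $C^1$ coordinates. Fubini's theorem rules out such a set.

Hence there is a Borel function $a(\zeta)$, not almost surely zero, with $|a|\le1/2$ and $\mathbb E[a\mid\mathbf h_m]=0$. Choose also a Borel function $b$, not almost surely zero, with $|b|\le1$ and $\mathbb Eb(\mathbf y_0)=0$. Given $\mathbf h_1\sim\lambda$, draw $(\mathbf y_2,\dots,\mathbf y_{m+1})$ with density

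$$1+a(\zeta)\,b(\mathbf y_{m+1})$$

relative to the i.i.d. law. The law of $\zeta$ is unchanged because $b$ has mean zero. The law of $(\mathbf h_m,\mathbf y_{m+1})$ is unchanged because $\mathbb E[a\mid\mathbf h_m]=0$. Thus each of $\mathbf h_1,\dots,\mathbf h_{m+1}$ has law $\lambda$.

Repeating this step defines a two-sided stationary Markov chain of blocks, each consisting of an initial state and $m$ inputs. The law of two consecutive blocks has the same null sets as under $P$. Ergodicity of a stationary Markov chain depends only on these null sets, and under $P$ the chain is a factor of an i.i.d. sequence. So the new chain is ergodic.

Let $Q_0$ be the law of its inputs, and let $Q$ be the average of the $m$ shifts of $Q_0$. Then $Q$ is stationary and ergodic. By the echo state property, the states of the chain are given by $\Phi$, so $\Phi_*Q=\lambda$.

Finally, $a(\zeta)b(\mathbf y_{m+1})$ has mean zero under $P$ and positive mean under $Q_0$, so $Q_0\ne P$. Since $P$ is extreme among $\sigma^m$-invariant laws, $Q\ne P$. ∎

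The published results used above are as follows.

**Fact A** (Parthasarathy, 1961). *The ergodic laws are weakly dense in the stationary laws on $\mathcal X$.*

**Fact B** (Rudin, 1991, Chapter 4). *A bounded operator between Banach spaces is onto if and only if its adjoint is bounded below.*

**Fact C** (Bredon, 1997, Sections II.16 and IV.7). *The dimension defined before Lemma 3 has the following properties on locally compact separable metrizable spaces.*

*(i) An $n$-cube has dimension $n$, and passing to a locally closed subset does not increase dimension.*

*(ii) If a space is a countable union of compact subsets, its dimension is the supremum of their dimensions.*

*(iii) If $\pi:Z\to Z'$ is a continuous map of compact spaces, then $\dim Z\le\dim Z'+\sup_{z'}\dim\pi^{-1}(z')$.*

**Fact D** (Steenrod and Epstein, 1962, Chapters VII–VIII; Hausmann, 2014, Chapter 8). *Let $G=\mathbb Z/2$ exchange the factors of $X^2$, where $X$ is a finite polyhedron. The image of the restriction $H_G^*(X^2)\to H_G^*(\Delta)=H^*(X)[w]$ is generated over $\mathbb F_2[w]$ by the classes*

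$$\sum_{i=0}^jw^{j-i}\,\mathrm{Sq}^iv,\qquad v\in H^j(X),\ j\ge0,$$

*where the Steenrod squares $\mathrm{Sq}^i:H^j(X)\to H^{j+i}(X)$ are additive and $\mathrm{Sq}^0$ is the identity.*

Fact D extends to compact metrizable $X$, because such a space is an inverse limit of finite polyhedra and Čech cohomology is continuous.
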